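# Multicopter recovery from arbitrarily large angular impulses: a sharp thrust-to-weight threshold for ideal rotors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much thrust a hovering multicopter needs to recover from every angular impulse with a bounded loss of height. The vehicle is a rigid body without aerodynamic effects, and thrusts along its axis of largest inertia. Its rotor forces are bounded, non-negative and instantaneous, and the impulse leaves its vertical velocity at zero.

There is a sharp threshold $\lambda_*$ on the thrust-to-weight ratio, which depends only on the moments of inertia. Above it, one feedback law recovers from every impulse within a height band that does not depend on the impulse. Below it, some impulses force every controller to lose a height quadratic in their size. The threshold is at least $\pi$, with equality exactly when the roll and pitch inertias agree. In that case, arbitrarily small height loss is possible after every impulse if and only if the ratio is at least $\pi$.

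For a symmetric quadcopter below the threshold, we also find the exact leading constant of the least height loss after a large roll or pitch impulse, in the limit of weak yaw torque.

## I. Introduction

A multicopter that has been struck must right itself before it reaches the ground. The rotors that stop the tumble are also its only source of lift, so recovery is limited by the vehicle as well as by the controller.

Mueller [1] compares attitude controllers for recovery from large disturbances. Building on [2], he proposes one that gives the thrust direction priority over yaw. That analysis takes the angular acceleration as a free input, and priorities under motor saturation are treated in [3].

Recovery after throws and collisions has been addressed by many designs (e.g. [4]–[7]), with the height drop evaluated by Monte Carlo simulation in [5], [6]. Optimal maneuvers are computed numerically in [8], and saturated hybrid feedback gives global tracking in [9]. We know of no earlier result that decides whether the height loss can be bounded independently of the disturbance.

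With bounded torque, removing an angular momentum $h$ takes a time proportional to $h$, which suggests a fall proportional to $h^2$. This paper determines when that fall can be avoided. For the idealized model of Section II, the contributions are:

1. a feedback law that keeps the height in a fixed band at every spin rate, whenever a mean lift computed from the initial state exceeds the weight by a fixed margin (Theorem 1);
2. a converse for all controllers and almost all initial states (Theorem 2);
3. the resulting threshold $\lambda_*\ge\pi$ for a vehicle struck at hover (Theorem 3);
4. the exact asymptotic loss below the threshold, for roll and pitch impulses on a symmetric quadcopter with weak yaw torque (Theorem 4).

Several ingredients are known. Reducing the thrust at large tilt is common practice [5], [10], and relaxed hover [11] supports a spinning vehicle by its average thrust. Braking with a torque opposite to the angular momentum is classical [12]. So are the rotation number of the free rigid body [13], [14] and the idea of passing through resonances at nonzero speed [15].

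Section II gives the model and defines the mean lift. The controller is derived in Section III, limits on performance follow in Section IV, and Section V concludes.

## II. Problem formulation

### A. Dynamics

The vehicle has mass $m$, position $p$, height $z=p_3$, attitude $R\in\mathrm{SO}(3)$ and angular velocity $\omega$. Its inertia is $J=\mathrm{diag}(J_1,J_2,J_3)$. We assume throughout that
$$0<J_1\le J_2<J_3,$$
as holds for any flat airframe, and write $a_i=1/J_i$. The thrust direction is $b=Re_3$, with vertical component $\beta=e_3^Tb$. With $S(\cdot)$ the cross-product matrix,
$$m\ddot p=fb-mge_3,\qquad \dot R=RS(\omega),\qquad J\dot\omega=\tau-\omega\times J\omega. \tag{1}$$

An input $(f,\tau)$ is *admissible* if it is measurable with values in a given compact set $W$. We assume that $0\le f\le F$ on $W$, and that $(f,0)$ is interior to $W$ for $0<f<F$. This covers conventional quad-, hexa- and octocopters with each rotor force between zero and a common maximum. The thrust-to-weight ratio is
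$$\lambda=F/(mg)>1.$$

### B. Control problem

Let $h=\|J\omega\|$ be the magnitude of the angular momentum. Its direction is $n=J\omega/h$ in the body frame and $d=Rn$ in the inertial frame. Write $x=(R,n)$.

A disturbance leaves the vehicle at $(x_0,h_0)$ with $h_0>0$ and $z=\dot z=0$. We call it an *impact* if $R(0)=I$. A motion *recovers* if $R\to I$, $\omega\to0$ and $\dot z\to0$. The least height loss is
$$D(x_0,h_0)=\inf\ \sup_{t\ge0}\,(-z(t)),$$
where the infimum is over admissible motions that recover.

Define
$$E=n^TJ^{-1}n,\qquad v=J^{-1}n-En,\qquad \tau_\perp=\tau-(n^T\tau)n.$$
Then (1) gives
$$\dot R=hRS(J^{-1}n),\qquad \dot n=h\,n\times J^{-1}n+\tau_\perp/h, \tag{2}$$
$$\dot h=n^T\tau,\qquad \dot d=R\tau_\perp/h,\qquad \dot E=2v^T\tau_\perp/h. \tag{3}$$

### C. Free motion and mean lift

In the *fast time* $s=\int h\,dt$, equation (2) with $\tau=0$ defines the *free flow* on the compact space $\mathrm{SO}(3)\times S^2$. A bounded torque perturbs this flow by $O(h^{-2})$, and $d\ln h/ds=O(h^{-2})$. Gronwall's inequality therefore gives the following fact.

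**(A)** Consider a window of fixed length $s_0$ in fast time, which lasts about $s_0/h$ in real time. The time average of a continuous function of $x$ over the window differs from its average along the free orbit with the same starting point by $o(1)$ as $h\to\infty$. This is uniform over starting points and admissible inputs.

The free flow conserves $d$ and $E$. The connected components of the level sets of $E$ on the sphere of $n$ are the *polhodes*.

- If $J_1=J_2$, the free flow conserves $n_3$. Moreover $\dot b=a_1h\,d\times b$ for every input, so the free motion of $b$ is a uniform precession about $d$.
- If $J_1<J_2$, there are three *singular* levels. The levels $a_1$ and $a_3$ consist of the points $\pm e_1$ and $\pm e_3$, respectively. The level $a_2$ is the separatrix joining $\pm e_2$. Every other level consists of two periodic orbits of $n$.

Since $d^Tb=n_3$, we have
$$\beta=d_3n_3+\sqrt{1-d_3^2}\sqrt{1-n_3^2}\,\cos\phi, \tag{4}$$
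where $\phi$ is the azimuth of $b$ about $d$, measured from the vertical. Write $y_+=\max(y,0)$, and let $\langle\cdot\rangle$ denote the mean over $\phi\in[0,2\pi]$. Let $G(d_3,n_3)=\langle\beta_+\rangle$. The *mean lift* is
$$L(x)=\lim_{s_0\to\infty}\frac1{s_0}\int_0^{s_0}G(d_3,n_3(s))\,ds, \tag{5}$$
evaluated along the free orbit of $x$. It depends only on $d_3$ and the polhode.

The function $L$ is continuous. This is clear except at the separatrix. There, any limit of time-average measures of $n$ is an invariant measure on the separatrix, and so is supported on $\pm e_2$, where $n_3=0$.

**Lemma 1.** *Let $J_1<J_2$. Away from the singular levels, and for $d$ near any closed hemisphere, each family of polhodes admits smooth coordinates $(d,E,\theta)$, $\theta\in\mathbb T^2$, in which the free flow is $d\theta/ds=\nu(E)$. They satisfy*
$$\nu_1>0,\qquad (\nu_2/\nu_1)'\ne0,$$
*and $L$ is the mean of $\beta_+$ over $\theta$.*

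*Proof.* Choose a frame, depending smoothly on $d$, whose third axis is $d$. Describe the attitude relative to it by Euler angles $(\varphi,\vartheta,\psi)$, so that
$$n=(\sin\vartheta\sin\psi,\ \sin\vartheta\cos\psi,\ \cos\vartheta).$$
Along the free flow, $(\psi,n_3)$ obey Hamilton's equations with Hamiltonian $E/2$, and $d\varphi/ds+n_3\,d\psi/ds=E$. During one period $P(E)$ of $n$, the angle $\varphi$ therefore advances by
$$\Delta=EP-\oint n_3\,d\psi,$$
which is Montgomery's formula [13].

Let $\theta_1$ be the uniformly advancing phase of $n$. Let $\theta_2$ be $\varphi$ minus the periodic function of $\theta_1$ that makes it advance uniformly. Then $\nu=(2\pi,\Delta)/P$. Averaging $\beta_+$ over $\theta_2$ gives $G$, and averaging further over $\theta_1$ gives $L$.

The derivative of the action $\oint n_3\,d\psi$ with respect to the Hamiltonian is $P$. Hence
$$\Delta'=P/2+EP'=\sqrt E\,(\sqrt E\,P)'.$$
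The period is [16, §37]
$$P=\frac{4K(Q)}{\sqrt{(a_1-a_2)(E-a_3)}}\quad(E>a_2),\qquad P=\frac{4K(1/Q)}{\sqrt{(a_2-a_3)(a_1-E)}}\quad(E<a_2),$$
where
$$Q=\frac{(a_2-a_3)(a_1-E)}{(a_1-a_2)(E-a_3)},\qquad K(Q)=\int_0^{\pi/2}\frac{dy}{\sqrt{1-Q\sin^2y}}.$$
Now $K'>0$ and $Q'<0$. Also $E/(E-a_3)$ decreases and $E/(a_1-E)$ increases. Thus $\Delta'<0$ for $E>a_2$, and $\Delta'>0$ for $E<a_2$. ∎

We call $x$ *resonant* if $J_1<J_2$ and either $E$ is singular or $\nu_2/\nu_1$ is rational. By Lemma 1, the resonant states lie on countably many levels of $E$. If $J_1=J_2$, no state is called resonant.

## III. Controller

### A. Control law

The torque has two stages. While $h>0$, it is
$$\tau=\varepsilon\,\big(-n+J_1\chi(E)\,v\big), \tag{6}$$
where $\chi$ is smooth with values in $[0,1]$. Thus $\|\tau\|\le2\varepsilon$ and $\dot h=-\varepsilon$, and the rotation stops at $t_s=h_0/\varepsilon$.

The first term slows the free motion without changing its shape. The second moves the vehicle off finitely many resonant levels, on which the lift actually available may differ from $L$. If $J_1=J_2$, we take $\chi=0$.

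From $t_s$ onward we use the law of [1] with equal gains. This commands $\dot\omega=-2k_0\omega-k_0^2\rho\,n_e$, where $\rho\in[0,\pi]$ and $n_e$ are the angle and axis of $R$. Either axis may be used if $\rho=\pi$. Since this stage starts from rest, the axis is fixed and
$$\rho(t_s+t)=\rho(t_s)(1+k_0t)e^{-k_0t}. \tag{7}$$
The torque required is $O(k_0^2)$.

In both stages the thrust is
$$f=f_-+(f_+-f_-)\,\zeta(\dot z+V\operatorname{sat}z)\,\mathbf 1_{\{\beta>0\}}, \tag{8}$$
in any fixed units, with $0<f_-<mg<f_+<F$ and $V>0$. Here $\operatorname{sat}$ clips to $[-1,1]$, and $\zeta(y)$ is $\frac{mg-f_-}{f_+-f_-}-y$ clipped to $[0,1]$.

**Theorem 1.** *Let $1/\lambda<L_0\le1$. The controller parameters and a constant $C$ can be chosen so that the following holds for every $x_0$ with $L(x_0)\ge L_0$ and every $h_0>0$. The input is admissible, $|z(t)|\le C$ for all $t$, and*
$$\|R-I\|+\|\omega\|+|z|+|\dot z|\le Ce^{-(t-t_s)/C}\qquad\text{for }t\ge t_s=h_0/\varepsilon.$$

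The braking time is of optimal order, since $\dot h$ is bounded for every input. The next two subsections prove the theorem.

### B. Lift available while braking

**Lemma 2.** *For each $\eta>0$ there is a function $\chi$ with the following property. For each $\varepsilon>0$ there is a constant $C_0$ such that every solution under (6) satisfies*
$$\int_{t_1}^{t_2}\beta_+\,dt\ \ge\ (L(x_0)-4\eta)(t_2-t_1)-C_0,\qquad 0\le t_1\le t_2\le t_s. \tag{9}$$

*Proof.* We will choose $\chi$, and then $T$ and $h_*$, so that:

(i) $|L(x(t))-L(x_0)|\le\eta$ for all $t<t_s$;

(ii) on each interval $[t,t+T]$ on which $h\ge h_*$, the average of $\beta_+$ is at least $L(x(t))-3\eta$.

These imply (9) with $C_0=T+h_*/\varepsilon$.

If $J_1=J_2$ and $\chi=0$, then $L$ is constant along the motion. Statement (ii) follows from (A), applied to single precession periods. So assume $J_1<J_2$.

*Singular levels.* If $n=\pm e_i$, the free orbit is a steady rotation, and the average of $\beta_+$ over one turn equals $L$. The same holds approximately for nearby $n$. A free orbit on the separatrix spends a uniformly bounded time outside any neighborhood of $\pm e_2$.

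Hence there is an $s_0$ such that, on all three singular levels, free averages of $\beta_+$ over length $s_0$ differ from $L$ by less than $\eta$. By compactness, this remains true for $E$ in an open neighborhood $U$ of $\{a_1,a_2,a_3\}$.

*Choice of $\chi$.* Cover the states with $E\notin U$ by finitely many charts from Lemma 1. The functions $\theta\mapsto\beta_+$ are uniformly Lipschitz there. Their Fejér means of some common order $N$ therefore approximate them uniformly within $\eta$. These trigonometric polynomials have constant term $L$ and coefficients of modulus at most one.

Let $\mathcal B$ be the set of levels $E\notin U$ at which $k^T\nu(E)=0$ for some $k\in\mathbb Z^2$ with $0<\|k\|_\infty\le N$. By Lemma 1, $\mathcal B$ is finite, and $k^T\nu'(E)\neq0$ for each such pair. Take $\chi=1$ near $\mathcal B$, with support in disjoint intervals of length $\delta$ that avoid the singular levels.

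By (3),
$$\dot E=2\varepsilon J_1\chi\|v\|^2/h\ge0,\qquad \|\dot d\|=\varepsilon J_1\chi\|v\|/h. \tag{10}$$
The total change of $E$ is at most $\delta$. Since $\|v\|$ is bounded away from zero near $\mathcal B$, the total change of $d$ is $O(\delta)$. Thus (i) holds for small $\delta$.

*Choice of $T$.* For each of the finitely many triples of a level in $\mathcal B$, a polhode on it, and a corresponding $k$, put
$$\gamma=2\varepsilon J_1\,\overline{\|v\|^2}\;k^T\nu'(E)\ne0.$$
The bar denotes the mean over $\theta_1$. Choose $T\ge1$ with $8(2N+1)^2|\gamma|^{-1/2}\le\eta T$ for all these $\gamma$.

*Proof of (ii).* Suppose that no $h_*$ works. Then there is a sequence of solutions on $[0,T]$ violating (ii), with $h(0)\to\infty$ and $x(0)\to x^\infty$. It suffices to show that the lower limit of their averages of $\beta_+$ is at least $L(x^\infty)-2\eta$.

By (3), $(d,E)\to(d^\infty,E^\infty)$ uniformly on $[0,T]$. If $E^\infty\in U$, the claim follows from (A) with windows of length $s_0$.

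Otherwise, replace $\beta_+$ by its Fejér mean at $(d^\infty,E^\infty)$, at a cost of $\eta+o(1)$. It remains to bound $\int_0^Te^{ik^T\theta}dt$ for $0<\|k\|_\infty\le N$. By (2),
$$k^T\dot\theta=\varpi+O(1/h),\qquad \varpi=h\,k^T\nu(E).$$

If $k^T\nu(E^\infty)\ne0$, then $k^T\dot\theta=M(1+o(1))$ uniformly, for constants $M$ with $|M|\to\infty$. The integral then differs by $o(1)$ from $M^{-1}\int_0^Te^{ik^T\theta}\,k^T\dot\theta\,dt$, which tends to zero.

If $k^T\nu(E^\infty)=0$, then $E^\infty\in\mathcal B$, so eventually $\chi=1$ on the whole interval. By (10),
$$\dot\varpi=-\varepsilon\,k^T\nu(E)+2\varepsilon J_1\|v\|^2\,k^T\nu'(E).$$
The first term tends to zero. By (A), the second averages to $\gamma+o(1)$ over each period of $n$. Integrating twice gives, uniformly on $[0,T]$,
$$k^T\theta(t)=k^T\theta(0)+\varpi(0)t+\gamma t^2/2+o(1).$$
The integral of $e^{i(ct+\gamma t^2/2)}$ over any interval has modulus at most $8|\gamma|^{-1/2}$, for every real $c$ (van der Corput's bound [17, Ch. VIII]).

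By the choice of $T$, all nonconstant terms together change the average by at most $\eta+o(1)$. This proves (ii). ∎

### C. Height and convergence

Since $FL_0>mg$, we can choose $\eta$, $f_\pm$ and $\alpha>0$ with
$$f_+(L_0-4\eta)-f_-\ge m(g+\alpha),\qquad f_-\le m(g-\alpha).$$
The segment $[f_-,f_+]\times\{0\}$ is interior to $W$, so the input is admissible for small $\varepsilon$ and $k_0$. Take $\chi$ from Lemma 2. Since $\beta\ge\cos\rho$, equation (7) extends (9) to all $0\le t_1\le t_2$, with a larger $C_0$.

When $\zeta=1$, we have $f\beta\ge f_+\beta_+-f_-$. Hence, on any interval on which $\zeta=1$,
$$\dot z(t_2)-\dot z(t_1)\ge\alpha(t_2-t_1)-C_1,\qquad C_1=f_+C_0/m.$$
Set $V=C_1+2$.

Suppose that, on an interval starting at $t_1$, we have $\zeta=1$ whenever $\dot z\le Y$. Going back to the last time at which $\dot z\ge Y$, or to $t_1$ if there is none, gives
$$\dot z(t)\ge\min\{Y,\ \dot z(t_1)+\alpha(t-t_1)\}-C_1. \tag{11}$$

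This applies at all times with $Y=-V-1$, so $\dot z\ge-V-1-C_1$. During an excursion below $z=-1$, it applies with $Y=V-1$ and gives
$$\dot z(t)\ge\min\{1,\ \alpha(t-t_1)-V-1-2C_1\}.$$
The depth of each excursion is therefore bounded independently of $x_0$ and $h_0$. When $\zeta=0$ we have $\ddot z\le-\alpha$, and the mirrored argument bounds $\dot z$ and $z$ from above.

For convergence, write the height dynamics as
$$\ddot z=-\Gamma(\dot z+V\operatorname{sat}z)+O(1-\beta).$$
Here $\Gamma$ is Lipschitz and nondecreasing, and is linear with positive slope near $\Gamma(0)=0$. Without the last term, the proper Lyapunov function $\frac12\dot z^2+\int_0^z\Gamma(V\operatorname{sat}y)\,dy$ has derivative
$$-\dot z\,\big[\Gamma(\dot z+V\operatorname{sat}z)-\Gamma(V\operatorname{sat}z)\big]\le0.$$
A nonzero solution on which this vanishes identically would obey $\ddot z=-\Gamma(V\operatorname{sat}z)$. It would then cross $z=0$ with $\dot z\neq0$, where the derivative is negative. By LaSalle's principle the origin is globally asymptotically stable, and by linearization it is locally exponentially stable.

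Thus, on the bounded set containing all our solutions, the unperturbed flow halves $\|(z,\dot z)\|$ in some fixed time. The perturbation $1-\beta$ decays exponentially after $t_s$, by (7). Gronwall's inequality on successive intervals gives uniform exponential decay, which proves Theorem 1. ∎

## IV. Performance

This section compares the controller with what any admissible input can achieve.

### A. Unavoidable loss of height

**Theorem 2.** *If $x_0$ is not resonant and $\lambda L(x_0)<1$, then there is a $c>0$ such that $D(x_0,h_0)\ge ch_0^2$ for all sufficiently large $h_0$.*

*Proof.* We argue for a general vector $u$ with $u_3=1$, assuming $u^Tp=u^T\dot p=0$ initially. The theorem is the case $u=e_3$.

Let $\mathcal T$ be the set of states with the same $d$ and the same polhode as $x_0$. Free averages of $(u^Tb)_+$ converge uniformly on $\mathcal T$ to a constant $L_u$, and $L_{e_3}=L(x_0)$. This follows from uniform precession if $J_1=J_2$. Otherwise it follows from the equidistribution of an irrational linear flow on a torus.

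Suppose that $\lambda(L_u+3\eta)<1$ with $\eta>0$. Choose $s_0$ so that free averages over length $s_0$ are below $L_u+\eta$ on $\mathcal T$, and hence on a neighborhood of $\mathcal T$. By (3), there is a $c_1>0$ such that, for $t\le c_1h_0$ and every input, $h\ge h_0/2$ and $x$ stays in that neighborhood. For large $h_0$, (A) then gives
$$\int_0^t(u^Tb)_+\,dt'\le(L_u+2\eta)t+O(1/h_0).$$
Integrating $u^T\ddot p\le g\,(\lambda(u^Tb)_+-1)$ twice, we obtain
$$u^Tp(c_1h_0)\le-\tfrac12\lambda\eta g\,c_1^2h_0^2+O(1). \tag{12}$$
∎

### B. The threshold for impacts

Define
$$\lambda_*=\frac1{\min_{\|n\|=1}L(I,n)},\qquad \sigma=\sqrt{\frac{a_2-a_3}{a_1-a_3}}\in(0,1].$$
Both depend only on the ratios of the moments of inertia. For a flat vehicle, $J_3=J_1+J_2$ and $\sigma=J_1/J_2$.

**Theorem 3.**

*(a) If $\lambda>\lambda_*$, one choice of the controller of Section III recovers from every impact, with $|z|$ bounded independently of the impact. If $\lambda<\lambda_*$, there is an impact direction along which $D\ge ch_0^2$ for some $c>0$ and all large $h_0$.*

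*(b) We have $\pi/\sigma\le\lambda_*\le\pi/\sigma^2$. In particular $\lambda_*\ge\pi$, with equality if and only if $J_1=J_2$.*

*(c) If $J_1=J_2$, then $D=0$ for every impact if and only if $\lambda\ge\pi$.*

For example, the Bebop 2 inertias reported in [5] are proportional to $(1.26,1.45,2.52)$, which gives $3.65<\lambda_*<4.26$.

*Proof of (a).* For the first claim, apply Theorem 1 with $L_0=1/\lambda_*$. If $\lambda<\lambda_*$, the nonempty open set of $n$ with $\lambda L(I,n)<1$ contains a non-resonant direction, and Theorem 2 applies.

*Proof of (b).* The direction $n=(\sigma,0,\sqrt{1-\sigma^2})$ has $E=a_2$. Hence $L(I,n)=G(n_3,0)=\sigma/\pi$, which gives the lower bound.

For the upper bound, write $n_3=\cos\vartheta$ along the free orbit. For an impact, $d_3=\cos\vartheta_0$, where $\vartheta_0$ is the initial value. Averaging $\beta_+\ge\beta\,\mathbf 1_{\{\cos\phi>0\}}$ gives
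$$G\ge\tfrac12\cos\vartheta_0\cos\vartheta+\tfrac1\pi\sin\vartheta_0\sin\vartheta.$$
The quantity $n_1^2+\sigma^2n_2^2=(E-a_3)/(a_1-a_3)$ is conserved.

If $E\ge a_2$, this quantity is at least $\sigma^2$, so both sines are at least $\sigma$. The time average of $n_3$ is zero: by symmetry of the polhode if $E>a_2$, and because $n_3\to0$ if $E=a_2$. Thus $L\ge\sigma^2/\pi$.

If $E<a_2$, then $n_3$ keeps its sign. Let $X$ be the larger of the two sines. The conservation law shows that the smaller is at least $\sigma X$. Thus $\pi G\ge1-X^2+\sigma X^2\ge\sigma\ge\sigma^2$.

*Proof of (c).* Necessity follows from (a) and (b). Let $\lambda\ge\pi$. Apply zero torque, with $f=\pi mg$ when $\beta>0$ and $f=0$ otherwise. With $c=n_3=d_3$ and $\Omega=a_1h_0$, equation (4) reads
$$\beta=\cos\Omega t+c^2(1-\cos\Omega t). \tag{13}$$

Let $Z''(\phi)=\pi(\cos\phi)_+-1$, with $Z(0)=Z'(0)=0$. Then $Z'=\pi\sin\phi-\phi$ on $[0,\pi/2]$, and $Z'=\pi-\phi$ on $[\pi/2,\pi]$. So $Z$ is even, $2\pi$-periodic and non-negative. By (13),
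$$z(t)\ge gZ(\Omega t)/\Omega^2\ge0.$$

If $c\ne0$, the mean vertical acceleration is positive, so $\dot z\to\infty$. Stopping the rotation and then turning to rest at $R=I$ takes a time bounded independently of when it begins. Begin when $\dot z$ is large enough to stay positive throughout. Then coast until $\dot z=0$, and hover. No height is lost.

If $c=0$, alter the input on an interval of small length $\delta$ starting at $t=\pi/(2\Omega)$. There use $f=F/2$ and $R\tau=\varepsilon(e_3+b)$, with $\varepsilon$ fixed and small enough to be admissible.

On this interval, $hd_3$ and $hn_3$ both have derivative $\varepsilon(1+\beta)$, and $\dot h=O(\delta)$. Since $\dot b=a_1h\,d\times b$, the thrust direction is altered by $O(\delta^2)$. Since $\beta=O(\delta)$, the values of $z$ and $\dot z$ are also altered by $O(\delta^2)$.

Afterwards, (13) holds with $c=\varepsilon\delta/h_0+O(\delta^2)$, and with $\Omega t$ replaced by a linear phase $\tilde\phi$. Its initial value and its rate $\tilde\Omega$ differ from the original ones by $O(\delta^2)$. The difference $z-gZ(\tilde\phi)/\tilde\Omega^2$ thus has initial value and initial derivative $O(\delta^2)$. Its second derivative is at least
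$$\pi gc^2(1-\cos\tilde\phi)\,\mathbf 1_{\{\cos\tilde\phi>0\}}.$$
Hence $z\ge\delta^2(t^2/C-Ct-C)$ for a constant $C$ independent of $\delta$, and $\dot z\to\infty$. Finishing as before loses a height $O(\delta^2)$, so $D=0$. ∎

### C. Position cannot be held

No amount of thrust extends Theorem 3 from the height to the full position.

**Proposition 1.** *For every $\lambda$ there are an impact direction and a $c>0$ such that, for all large $h_0$, every admissible motion from $p=\dot p=0$ has $\sup_t\|p\|\ge ch_0^2$.*

*Proof.* Take a non-resonant closed polhode encircling $e_3$ in the upper hemisphere. Let the impact direction be a point of it where $n_3$ is least. Then $d^Tb\ge d_3$ on $\mathcal T$, with $0<d_3<1$.

The vector $u=e_3+N(e_3-d/d_3)$, with $N>0$, has $u_3=1$. It satisfies $u^Tb\le\beta-N(1-\beta)$ on $\mathcal T$. Since $\beta<1$ almost everywhere on $\mathcal T$, we have $L_u\to0$ as $N\to\infty$. Now apply (12). ∎

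### D. The least loss below the threshold

Consider a *symmetric quadcopter*. It has $J_1=J_2$ and four rotors of alternating handedness, placed at right angles at distance $r$ from the center of mass. The rotor forces are $u_0,\dots,u_3\in[0,F/4]$, and the yaw torque is $\kappa\sum(-1)^iu_i$. On real vehicles $\kappa$ is much smaller than $r$ [1].

Let $\ell_i(\psi)=\cos(\psi-i\pi/2)$, and define
$$\Phi(w)=\max_\psi\ \frac14\sum_{i=0}^3\big\langle(w\cos\phi+\ell_i(\psi))_+\big\rangle,$$
$$A(\lambda)=\int_0^\infty\Big(\min\{w,\Phi(w)\}-\frac w\lambda\Big)_+dw.$$
Pairing opposite rotors gives
$$\Phi(w)=\tfrac14\max_\psi\big[M(w,|\cos\psi|)+M(w,|\sin\psi|)\big],\qquad M(w,a)=\langle\max(w|\cos\phi|,a)\rangle. \tag{14}$$
Thus $\Phi$ is convex, and $\Phi(w)/w$ decreases strictly from $\infty$ to $1/\pi$.

For $1<\lambda<\pi$, there are therefore unique $w_1<w_2$ with $\Phi(w_1)=w_1$ and $\Phi(w_2)=w_2/\lambda$. In terms of these,
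$$A=\frac{w_1^2}2+\int_{w_1}^{w_2}\Phi\,dw-\frac{w_2^2}{2\lambda}\in(0,\infty). \tag{15}$$

**Theorem 4.** *Fix $m,J,F,r$ for a symmetric quadcopter with $1<\lambda<\pi$. For each $\delta>0$ there is a $\kappa_0>0$ such that, if $0<\kappa<\kappa_0$, every sufficiently large impact with $n_3(0)=0$ satisfies*
$$\left|\frac{D}{h_0^2}-\frac1{4mFr^2A(\lambda)}\right|\le\delta.$$

*Proof.* Choose units with $m=F=r=1$, so that $g=1/\lambda$. In this proof, $o(1)$ denotes a quantity that vanishes when first $h_0\to\infty$ and then $\kappa\to0$.

Write $J\omega=(q\cos\psi,q\sin\psi,y)$. With suitably oriented body axes,
$$\dot q=-\sum u_i\ell_i(\psi),\qquad \dot\psi=(a_1-a_3)y+O(1/q),\qquad \dot y=\kappa\sum(-1)^iu_i. \tag{16}$$
Initially $q=h_0$ and $y=0$. Fix a small $\eta>0$.

*Lower bound.* Choose $N$ with $(1/\lambda-1/\pi)N^2/2>1/(4A)$. For any admissible motion, let $t_1$ be the smaller of $Nh_0$ and the first time at which $q=\eta h_0$.

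Up to $t_1$ we have $|n_3|\le\kappa N/\eta=o(1)$. Over one precession period, $\psi$ therefore changes by $o(1)$, and
$$\beta=\sqrt{1-d_3^2}\,\cos\phi+o(1).$$
If $t_1=Nh_0$, the mean of $\beta_+$ over each period is at most $1/\pi+o(1)$. The choice of $N$ then gives $-z(t_1)\ge(1/(4A)-o(1))h_0^2$.

Otherwise, put
$$\mu=\frac{(1-\eta)h_0}{2A},\qquad T=t_1+\mu w_1,\qquad w=\frac{T-t}\mu.$$
From (1) and (16),
$$z(T)+\mu(1-\eta)h_0=\mu\int_0^{t_1}\sum u_i(w\beta+\ell_i)\,dt+\mu\int_{t_1}^Twf\beta\,dt-\mu\int_0^T\frac w\lambda\,dt.$$

The first integrand is at most $\frac14\sum(w\beta+\ell_i)_+$. The function $a\mapsto\langle(aw\cos\phi+\ell_i)_+\rangle$ is even and convex, so on $[0,1]$ it is largest at $a=1$. The mean of the first integrand over a period is thus at most $\Phi(w)+o(1)$. The second integrand is at most $w$.

Since $w\ge w_1$ exactly when $t\le t_1$, both bounds equal $\min\{w,\Phi(w)\}$ up to $o(1)$. The right side is therefore at most $\mu^2A+o(h_0^2)$, and
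$$-z(T)\ge\frac{(1-\eta)^2h_0^2}{4A}-o(h_0^2).$$

*An averaged plan.* For $w\in[w_1,w_2]$, let $\psi_w$ attain the maximum defining $\Phi(w)$. Run rotor $i$ at full force when $w\beta+\ell_i(\psi_w)>0$, and at zero otherwise.

With $\beta=\cos\phi$ and $\psi=\psi_w$, let $\Lambda(w)$ be the mean of $f\beta$, and $B(w)$ the mean of $-\dot q$. Pairing opposite rotors shows that $B>0$. The line $w'\mapsto w'\Lambda(w)+B(w)$ supports $\Phi$ at $w$. So $\Lambda$ and $B$ are monotone, and almost everywhere
$$\Lambda=\Phi',\qquad B=\Phi-w\Phi'.$$

Now put $\mu=h_0/(2A)$ and $w=w_2-t/\mu$. Integration by parts and (15) give $\mu\int_{w_1}^{w_2}B\,dw=2\mu A=h_0$. The planned tumble therefore ends exactly at $w=w_1$.

From then on, the plan is upright at full thrust. In both phases, the planned vertical velocity is
$$\dot z=-\mu\big(\min\{w,\Phi(w)\}-w/\lambda\big).$$
It returns to zero at $w=0$, after a loss of $\mu^2A=h_0^2/(4A)$.

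*Realizing the plan.* We follow the plan down to $w=w_1+\eta$, so that the planned $q/h_0$ stays bounded away from zero. Divide this range into finitely many pieces, and freeze $w$ and $\psi_w$ on each.

Replace the on–off forces by Lipschitz functions $U_i(\beta)$ with values in $[\eta',\frac14-\eta']$, for a small $\eta'>0$. Keep their symmetry $U_{i+2}(\beta)=\frac14-U_i(-\beta)$. These choices are independent of $\kappa$ and $h_0$, and they change the planned $q/h_0$ and $\dot z/h_0$ by as little as we wish. Treating $\psi$ as real-valued, apply
$$u_i=U_i(\beta)-(-1)^i\eta'\tanh(\psi-\psi_w+y).$$
The added term affects only the yaw torque.

First we show that $\psi$ follows $\psi_w$, for as long as $q/h_0$ exceeds half its planned minimum. By the symmetry, $\sum(-1)^iU_i(\beta)$ is odd in $\beta$. When $y$ is bounded, $n_3\to0$ as $h_0\to\infty$, so this term averages to zero by (4) and (A). On bounded time intervals, the solution of (16) thus converges to that of
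$$\dot\psi=(a_1-a_3)y,\qquad \dot y=-4\kappa\eta'\tanh(\psi-\psi_w+y).$$
This system is globally asymptotically stable at $(\psi_w,0)$, by LaSalle's principle applied to
$$\tfrac12(a_1-a_3)y^2+4\kappa\eta'\ln\cosh(\psi-\psi_w).$$
Repeat the comparison on successive intervals of a suitable fixed length. For large $h_0$, it follows that $(\psi,y)$ stays bounded. After a time independent of $h_0$, it stays within any prescribed distance of $(\psi_w,0)$. Each piece lasts a time proportional to $h_0$, so these transients are negligible.

Next we show that the angular momentum stays nearly horizontal. By (3),
$$h\dot d_3=\tau_3\beta+\tau^T(e_3\times n)\;e_3^T(b\times d)+o(1).$$
Up to $o(1)$, the factor $\tau^T(e_3\times n)$ is a function of $\beta$ and $\psi$. Also $e_3^T(b\times d)=-\dot\beta/(a_1h)$. The second term therefore averages to $o(1)$ over a precession period. The first is at most $\kappa$ in modulus. Since $d_3(0)=0$ and $\int dt/h$ is bounded independently of $\kappa$, we get $d_3=o(1)$.

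Hence $\beta=\cos\phi+o(1)$. By (A), $q/h_0$, $\dot z/h_0$ and $z/h_0^2$ follow their planned values up to $o(1)$. In particular, $q/h_0$ never falls to half its planned minimum.

At the end, $q=O(\eta)h_0$ and $y$ is bounded. The forces $u_i=(1+\ell_i(\psi))/8$ give $\dot q=-1/4$ and $\dot y=0$, so they remove $q$ in a time $O(\eta)h_0$. The vehicle can then be brought to rest at $R=I$ in a time bounded independently of $h_0$. Finally, apply full thrust until $\dot z=0$, and hover.

The total loss is at most $(1/(4A)+O(\eta)+o(1))h_0^2$. Since $\eta$ is arbitrary, the two bounds agree. ∎

### E. When attitude should have priority

A natural strategy is to brake with the largest available torque, and to attend to the height afterwards. In the plan above, this means $\Lambda=0$ and $B=\Phi(0)=\sqrt2/4$. Its leading-order loss is
$$\frac{4h_0^2}{mFr^2(\lambda-1)}. \tag{17}$$

In the setting of Theorem 4, this is optimal for $\lambda\le3/2$. It suffices to check that $\Phi(w)=\Phi(0)$ for $w\le3\sqrt2/8$, since then $A=(\lambda-1)/16$.

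For such $w$, the larger of $|\cos\psi|$ and $|\sin\psi|$ exceeds $w$. If the smaller, $a$, is also at least $w$, the bracket in (14) is $|\cos\psi|+|\sin\psi|\le\sqrt2$, with equality at $\psi=\pi/4$. Otherwise, convexity in $a$ gives $M(w,a)\le2w/\pi+(1-2/\pi)a$. The bracket is then at most
$$2w/\pi+\sqrt{1+(1-2/\pi)^2}<\sqrt2.$$

Near the threshold, (17) exceeds the optimum by an unbounded factor. For $a\le w$,
$$M(w,a)=\tfrac2\pi\Big(\sqrt{w^2-a^2}+a\arcsin\frac aw\Big).$$
Hence $\Phi(w)=w/\pi+1/(4\pi w)+O(w^{-3})$ for large $w$. Substituting in (15) gives
$$A(\lambda)=\frac1{8\pi}\ln\frac1{\pi-\lambda}+O(1)\qquad\text{as }\lambda\uparrow\pi.$$
The optimal coefficient thus tends to zero, though only logarithmically, while that of (17) stays positive.

## V. Discussion and conclusion

For the model considered, whether a multicopter can hold its height after every impact is decided by its thrust-to-weight ratio and its inertia ratios, except possibly at the threshold itself. Torque authority affects the recovery time and the height band, but not the threshold. Balanced roll and pitch inertias give the lowest threshold, $\pi$.

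The results also bear on the question of priorities raised in [1]. For large tumbles of a symmetric quadcopter with weak yaw torque, restoring the attitude first is asymptotically optimal when thrust is scarce. Above the threshold, the opposite order is better by an unbounded amount: the vehicle should support its weight with timed thrust pulses, and brake with the authority that remains.

These conclusions have limits. The pulses must follow the tumble, so motor lag will restrict the spin rates at which Theorem 1 describes real hardware. Aerodynamic effects, rotor inertia and estimation errors were also neglected, and no experiments are reported. The band in Theorem 1 has not been optimized, and may be wide near the threshold. The case $\lambda=\lambda_*$ with $J_1<J_2$ remains open.
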